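# A FEASIBLE QP-FREE ALGORITHM WITH QUADRATIC CONVERGENCE TO NONISOLATED SOLUTIONS UNDER THE MANGASARIAN–FROMOVITZ AND ŁOJASIEWICZ CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present a QP-free method for inequality constrained minimization whose iterates are strictly feasible and strictly decrease the objective. If the initial level set is compact, every accumulation point is a Fritz John point. Suppose that at one accumulation point the Mangasarian–Fromovitz condition holds, the Hessians are locally Lipschitz, and the KKT residual satisfies a Łojasiewicz inequality with exponent $\theta<2/3$. Then, with exact second derivatives, the whole sequence converges Q-quadratically to a KKT point. For $\theta=1/2$, a variant using only first derivatives converges Q-superlinearly. The limit need not be isolated, and we do not assume linear independence, strict complementarity, convexity or second order sufficiency. Our assumptions on the problem are weaker than those of Zhou, He and Wang. They hold for every quadratic program with a strictly feasible starting point and a compact level set. For $\theta=2/3$, no deterministic method with a bounded number of second order evaluations per iteration converges superlinearly on all such problems.

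*Mathematics subject classification:* 90C30, 65K10.

*Key words:* QP-free method, Nonisolated solution, Degenerate constraints, Łojasiewicz inequality, Quadratic convergence.

## 1. Introduction

This paper concerns the problem

$$\min f(x)\quad\text{subject to}\quad c(x)\le 0, \tag{1.1}$$

with $f:R^n\to R$ and $c:R^n\to R^m$ of class $C^2$. We write $\mathcal F$ for the feasible set, $I=\{1,\dots,m\}$, $I_0(x)=\{i\in I\mid c_i(x)=0\}$ and $L(x,\lambda)=f(x)+\lambda^Tc(x)$. For $x\in\mathcal F$ and $\lambda\ge0$, the residual

$$\rho(x,\lambda)=\|\nabla_xL(x,\lambda)\|^2-\lambda^Tc(x)$$

is nonnegative and vanishes exactly at KKT pairs.

QP-free methods replace the subproblems of sequential quadratic programming (SQP) by linear equations. Feasible methods of this kind go back to Panier, Tits and Herskovits [2]. They were developed in [3] and, with the identification technique of Facchinei, Fischer and Kanzow [5], in [4]. The rate results of [2–4] require strict complementarity.

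Zhou, He and Wang [1] removed that requirement; see also [6]. They assume a compact level set, the linear independence constraint qualification (LICQ) on $\mathcal F$, and bounded, uniformly positive definite Hessian approximations. Their main theorem gives Q-superlinear convergence if, in addition, the Hessians are locally Lipschitz, the limit is quasi-regular, and the approximations satisfy a Dennis–Moré condition. Quasi-regularity forces the limit to be an isolated KKT point. The recent QP-free method on manifolds in [7] also relies on LICQ and second order sufficiency.

Other Newton-type methods tolerate dependent constraints. The methods of Izmailov and Solodov [8] and Wright [9], and stabilized SQP [10], need no constraint qualification. Wu, Wang and Hu [11] recently obtained primal Q-quadratic convergence for a corrected stabilized SQP method. For inequality constraints these results assume second order sufficiency. Anitescu [12, 13] needs only the Mangasarian–Fromovitz constraint qualification (MFCQ) and quadratic growth, but his superlinear method solves quadratically constrained subproblems. In all these results the primal solution is isolated.

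Nonisolated solutions are treated by the LP-Newton method [14], which solves a linear program at each step and assumes a primal-dual error bound, and by proximal Newton methods [15], which solve nonsmooth subproblems. The work closest to ours is that of Dan, Yamashita and Fukushima [16]. For monotone complementarity problems with an error bound, they identify the degenerate indices of a possibly nonunique limit and then solve a smooth system. In unconstrained optimization, cubic regularization is known to converge superlinearly for Łojasiewicz exponents below $2/3$ [17].

We give a feasible QP-free algorithm whose fast convergence needs neither isolation nor convexity. Suppose that the initial level set is compact, and that at an accumulation point $x^*$ the Hessians are locally Lipschitz, MFCQ holds, and

$$\rho(x,\lambda)\ge\kappa\,(f(x)-f(x^*))^{2\theta} \tag{1.2}$$

for some $\kappa>0$, all $\lambda\ge0$, and all $x\in\mathcal F$ near $x^*$ with $f(x)>f(x^*)$. We prove the following.

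(a) If $1/2\le\theta<2/3$ and exact Hessians are used, the whole sequence converges to $x^*$ Q-quadratically. Eventually each iteration factors just two positive definite matrices of order at most $n$ and needs no line search.

(b) If $\theta=1/2$, a variant that evaluates gradients at no more than two points per iteration, and no Hessians, converges Q-superlinearly. Nothing is assumed about the matrices it generates.

(c) Inequality (1.2) with $\theta=1/2$ follows from the assumptions of [1], and from those of [13]. It also holds for all quadratic programs satisfying MFCQ, and for convex problems with MFCQ and quadratic growth away from the solution set.

(d) For $\theta=2/3$, no deterministic method with a bounded number of second order evaluations per iteration converges superlinearly on all such problems.

Near a nonisolated solution, the active set and the ranks of the relevant matrices may vary from one solution to another. As in [16], we identify the structure of the point to which the sequence actually converges. In the nonconvex case the difficulty is that the fast steps themselves move this point. We resolve it with a step bound that drops sharply after each rejected fast step.

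Several ingredients are borrowed. The fast step is a Gauss–Newton step after rank identification, in the spirit of [8] and of deflation [19], with a second order correction as in [2]. The safeguard uses the direction-finding problem of Pironneau and Polak [20], with Frank–Wolfe steps [21] on its dual. An inward direction is maintained by the perceptron rule [22]. The finite length argument is the standard one under a Łojasiewicz inequality [18].

Section 2 states the algorithm. Sections 3 and 4 treat global convergence and the rate. Section 5 proves (c) and (d), and Section 6 concludes.

We use Euclidean norms. $E$ is the identity matrix and $\mathbf 1_l$ is a coordinate vector. We put $c_0=f$, $\bar I=\{0\}\cup I$ and $g_i=\nabla c_i$ for $i\in\bar I$. For $J\subseteq I$, $c_J$ is the corresponding subvector of $c$. The letter $C$ denotes positive constants independent of the iteration index.

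## 2. Algorithm

Let $\mathcal P=\{\mu\in R^{\bar I}\mid\mu\ge0,\ \sum_i\mu_i=1\}$. Put $a_0(x)=0$ and $a_i(x)=-c_i(x)$ for $i\in I$. For $x\in\mathcal F$ and $\mu\in\mathcal P$ define

$$g(x,\mu)=\sum_{i\in\bar I}\mu_ig_i(x),\qquad q(x,\mu)=\tfrac12\|g(x,\mu)\|^2+\mu^Ta(x),$$

$$b_i(x,\mu)=a_i(x)+g_i(x)^Tg(x,\mu),\qquad i\in\bar I.$$

Thus $x$ is a Fritz John point if and only if $q(x,\mu)=0$ for some $\mu\in\mathcal P$. We call $\mu$ *admissible at* $x$ if $b_i(x,\mu)\ge q(x,\mu)/2$ for all $i\in\bar I$. We denote by $T(x,\mu)$ a minimizer of $q(x,\cdot)$ on the segment from $\mu$ to $\mathbf 1_i$, where $i$ minimizes $b_i(x,\mu)$. Computing it means minimizing a scalar quadratic on $[0,1]$.

The *$\varepsilon$-selection* from a finite list of vectors scans the list in order. It keeps an index when the corresponding vector has distance greater than $\varepsilon$ from the span of those already kept. This is one Gram–Schmidt pass, and the kept vectors are linearly independent.

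The algorithm uses matrices $B_{ki}$, $i\in\bar I$, and a number $\beta_k\ge0$, chosen in one of two ways.

**(B1)** $B_{ki}=\nabla^2c_i(x^k)$ and $\beta_k=0$.

**(B2)** The matrices are initially zero. At the start of iteration $k$, at most one column index $l$ is refreshed: column $l$ of each $B_{ki}$ becomes $(g_i(x^k+\Delta_k\mathbf 1_l)-g_i(x^k))/\Delta_k$. Any schedule that refreshes every column infinitely often is allowed. With $k(l)$ the latest iteration at which column $l$ was refreshed (zero if there is none), set
$$\beta_k=\max_l\big(\Delta_{k(l)}+\|x^{k(l)}-x^k\|\big).$$

Column updates of this kind were used by Polak [23].

**Algorithm 2.1.**

**(S.0)** (Initialization) Choose $x^0$ with $c(x^0)<0$, $\mu^0\in\mathcal P$ and $\Delta_0>0$. Set $v^0=0$, $u_0=0$, $k=0$.

**(S.1)** (Working sets) If $\nabla f(x^k)=0$, stop. If $u_k=1$, set $v^{k+1}=v^k$ and go to (S.5). Otherwise put
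$$\varepsilon_k=(\Delta_k+\beta_k)^{1/2},\qquad I_k=\{i\in I\mid c_i(x^k)\ge-\varepsilon_k\}.$$
Let $J_k$ be the $\varepsilon_k$-selection from $(g_i(x^k))_{i\in I_k}$, and let $K_k=(\{0\}\cup I_k)\setminus J_k$. If $g_i(x^k)^Tv^k>-1$ for some $i\in I_k$, set $v^{k+1}=v^k-g_i(x^k)$ for one such $i$. Otherwise set $v^{k+1}=v^k$.

**(S.2)** (Search direction) Let $N_k$ have columns $g_i(x^k)$, $i\in J_k$, and put $\Pi_k=E-N_k(N_k^TN_k)^{-1}N_k^T$. For $j\in K_k$ set
$$\lambda^{kj}=-(N_k^TN_k)^{-1}N_k^Tg_j(x^k),\qquad H_{kj}=B_{kj}+\sum_{i\in J_k}\lambda^{kj}_iB_{ki}.$$
Form the stacked vector and matrix
$$\Phi_k=\begin{pmatrix}c_{J_k}(x^k)\\ (\Pi_kg_j(x^k))_{j\in K_k}\end{pmatrix},\qquad M_k=\begin{pmatrix}N_k^T\\ (\Pi_kH_{kj})_{j\in K_k}\end{pmatrix}.$$
Let $R_k$ be the $\varepsilon_k$-selection from the columns of $M_k$, and let $\hat M_k$ consist of these columns. Solve
$$\hat M_k^T\hat M_k\,d=-\hat M_k^T\Phi_k, \tag{2.1}$$
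and extend $d$ by zeros outside $R_k$ to obtain $d^k\in R^n$.

**(S.3)** (Correction) Set
$$z^k=x^k+d^k-N_k(N_k^TN_k)^{-1}c_{J_k}(x^k+d^k),$$
$$t_k=2\max\{0,c_1(z^k),\dots,c_m(z^k)\}+\|z^k-x^k\|^3,\qquad y^k=z^k+t_kv^{k+1}.$$

**(S.4)** (Test) Check whether
$$\|y^k-x^k\|\le\Delta_k,\qquad c(y^k)<0,\qquad f(y^k)<f(x^k), \tag{2.2}$$
and, in case $\mu^k$ is admissible at $x^k$, also
$$f(y^k)\le f(x^k)-q(x^k,\mu^k)^2. \tag{2.3}$$
If so, set $x^{k+1}=y^k$, $\mu^{k+1}=T(x^k,\mu^k)$, $\Delta_{k+1}=\Delta_k/2$, $u_{k+1}=0$, and go to (S.6).

**(S.5)** (Safeguard) Starting from $\mu=\mu^k$, replace $\mu$ by $T(x^k,\mu)$ as long as $\mu$ is not admissible at $x^k$. Call the result $\mu^{k+1}$, and put $\bar q_k=q(x^k,\mu^{k+1})$ and $p=-g(x^k,\mu^{k+1})$. Set $x^{k+1}=x^k+\alpha p$, where $\alpha$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ with
$$c(x^k+\alpha p)<0,\qquad f(x^k+\alpha p)\le f(x^k)-\alpha\bar q_k/4. \tag{2.4}$$
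Set $\Delta_{k+1}=\min\{\Delta_k/2,\ \bar q_k^{1/2}\}$ if $u_k=0$, and $\Delta_{k+1}=\Delta_k$ if $u_k=1$. Set $u_{k+1}=0$ if $\bar q_k\le\Delta_{k+1}^4$, and $u_{k+1}=1$ otherwise.

**(S.6)** Increase $k$ by one and return to (S.1).

**Remarks.** If $J_k$ is empty, then $\Pi_k=E$ and the terms containing $N_k$ are omitted. If $R_k$ is empty, then $d^k=0$. System (2.1) linearizes the requirement that the objective and all dependent working constraints be stationary on the manifold $c_{J_k}=0$. The only matrices factored are $N_k^TN_k$ and $\hat M_k^T\hat M_k$. The loop in (S.5) uses vector operations and no new evaluations. The auxiliary points $x^k+d^k$ and $z^k$, and the difference points in (B2), may be infeasible.

We call iteration $k$ an *attempt* if $u_k=0$. An attempt is *successful* if it passes (S.4) and *failed* otherwise. Any iteration that executes (S.5) is a *safeguard iteration*. For all $k$ we write
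$$s^k=x^{k+1}-x^k,\quad D_k=f(x^k)-f(x^{k+1}),\quad q_k=q(x^k,\mu^k),\quad \bar q_k=q(x^k,\mu^{k+1}).$$

The following assumption is in force from now on.

**Assumption A1.** The starting point satisfies $c(x^0)<0$, and $\Omega=\{x\in\mathcal F\mid f(x)\le f(x^0)\}$ is compact.

**Lemma 2.1.** *There is $\sigma>0$ such that the following hold for all $x\in\Omega$ and $\mu\in\mathcal P$, with $q=q(x,\mu)$.*

*(i) $q(x,T(x,\mu))\le q$. If $\mu$ is not admissible at $x$, then $q(x,T(x,\mu))\le q-\sigma q^2$.*

*(ii) If $\mu$ is admissible at $x$ and $q>0$, the line search (2.4) from $x$ along $p=-g(x,\mu)$ ends with $\alpha\ge4\sigma$.*

*Proof.* (i) The first claim is immediate. We have $b_i=\partial q/\partial\mu_i$ and $\sum_j\mu_jb_j=\|g\|^2+\mu^Ta\ge q$. If $\mu$ is not admissible, the derivative of $q(x,\cdot)$ along $\mathbf 1_i-\mu$ is therefore less than $-q/2$. The second derivative is $\|g_i-g\|^2$. Let $Q>0$ bound this quantity and $q$ on $\Omega\times\mathcal P$. The step $q/(2Q)$ then gives a decrease of at least $q^2/(8Q)$.

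(ii) Admissibility means $g_i(x)^Tp\le a_i(x)-q/2$ for $i\in\bar I$. Also $\|p\|^2\le2q$. Let $Q'\ge1$ bound all Hessians at all points $x+\alpha p$ with $(x,\mu)\in\Omega\times\mathcal P$ and $0\le\alpha\le1$. Then
$$c_i(x+\alpha p)\le(1-\alpha)c_i(x)-\alpha q/2+Q'\alpha^2q,\qquad i\in I,$$
$$f(x+\alpha p)\le f(x)-\alpha q/2+Q'\alpha^2q.$$
So (2.4) holds whenever $0<\alpha\le1/(4Q')$. Take $\sigma=\min\{1/(8Q),1/(32Q')\}$. ∎

**Proposition 2.2.** *Algorithm 2.1 is well defined. Its iterates are strictly feasible and $f(x^k)$ is strictly decreasing. At every safeguard iteration,*
$$D_k\ge\sigma\bar q_k>0,\qquad\|s^k\|\le(2\bar q_k)^{1/2}. \tag{2.5}$$

*Proof.* Suppose $x^k\in\Omega$, $c(x^k)<0$ and $\nabla f(x^k)\ne0$. Then $q(x^k,\cdot)$ has no zero in $\mathcal P$, so its minimum is positive. By Lemma 2.1(i) the loop in (S.5) is finite. The matrices $N_k$ and $\hat M_k$ have independent columns by construction. The remaining claims follow by induction from (2.2), (2.4) and Lemma 2.1(ii). ∎

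## 3. Global Convergence

If the algorithm stops, $(x^k,0)$ is a KKT pair. In this section and the next we suppose that it does not stop.

**Lemma 3.1.** *There are infinitely many attempts, $\Delta_k\downarrow0$, and $s^k\to0$.*

*Proof.* By A1, $D_k\to0$. Hence $\bar q_k\to0$ along safeguard iterations, by (2.5). If $u_k=1$ for all large $k$, then $\Delta_k$ is eventually a positive constant and (S.5) sets $u_{k+1}=0$, a contradiction. So there are infinitely many attempts. The sequence $\Delta_k$ never increases and is at least halved at each attempt, so it tends to zero. Finally, $s^k\to0$ by (2.2) and (2.5). ∎

**Lemma 3.2.** $q_k\to0$.

*Proof.* At a safeguard iteration, $\bar q_k\le D_k/\sigma$. At a successful attempt with $\mu^k$ admissible, (2.3) gives $\bar q_k\le q_k\le D_k^{1/2}$. At any other successful attempt, $\bar q_k\le q_k-\sigma q_k^2$. Since $q$ is uniformly continuous on $\Omega\times\mathcal P$ and $s^k\to0$, we have $q_{k+1}-\bar q_k\to0$. Thus
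$$q_{k+1}\le\max\{0,\ q_k-\sigma q_k^2\}+o(1).$$
Let $\bar Q=\limsup q_k$. Choose a subsequence along which $q_{k+1}\to\bar Q$ and $q_k\to Q''\le\bar Q$. If $\bar Q>0$, then $\bar Q\le Q''-\sigma Q''^2$. This forces $Q''=0$ and hence $\bar Q\le0$, a contradiction. ∎

Recall that MFCQ holds at $x\in\mathcal F$ if some $v$ satisfies $g_i(x)^Tv<0$ for all $i\in I_0(x)$. It excludes $q(x,\mu)=0$ with $\mu_0=0$. Lemma 3.2 therefore gives the following result.

**Theorem 3.3.** *Under A1, every accumulation point of $\{x^k\}$ is a Fritz John point. It is a KKT point if it satisfies MFCQ.*

## 4. Rate of Convergence

Let $x^*$ be an accumulation point of $\{x^k\}$.

**Assumption A2.** MFCQ holds at $x^*$, and $\nabla^2c_i$, $i\in\bar I$, are Lipschitz near $x^*$.

**Assumption A3.** There are $\kappa>0$ and $\theta\ge1/2$ such that (1.2) holds for all $\lambda\ge0$ and all $x\in\mathcal F$ near $x^*$ with $f(x)>f(x^*)$.

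Throughout this section we assume A1–A3 and that
$$\text{either (B1) is used and }\theta<2/3,\quad\text{or (B2) is used and }\theta=1/2. \tag{4.1}$$

By Theorem 3.3, $x^*$ is a KKT point. Put $I_0=I_0(x^*)$ and
$$e_k=\|x^k-x^*\|,\qquad \ell_k=\sum_{j\ge k}\|s^j\|,\qquad G_k=f(x^k)-f(x^*),\qquad\Gamma_k=G_k^{1-\theta}.$$
The numbers $G_k$ are positive and decrease to zero.

**Lemma 4.1.** *There is $\kappa'>0$ such that $q(x,\mu)\ge\kappa'(f(x)-f(x^*))^{2\theta}$ for all $\mu\in\mathcal P$ and all $x\in\mathcal F$ near $x^*$ with $f(x)>f(x^*)$.*

*Proof.* By MFCQ and compactness of $\mathcal P$, there is $\delta>0$ such that, for feasible $x$ near $x^*$,
$$q(x,\mu)<\delta\ \Longrightarrow\ \mu_0\ge\delta. \tag{4.2}$$
If $q(x,\mu)\ge\delta$, the claim holds as soon as $f(x)-f(x^*)\le1$. Otherwise put $\lambda_i=\mu_i/\mu_0$ for $i\in I$. Then $q(x,\mu)\ge\frac12\delta^2\rho(x,\lambda)$, and A3 applies. ∎

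**Lemma 4.2.** *The whole sequence converges to $x^*$. There is $C_1$ such that, for large $k$,*
$$e_k\le\ell_k\le C_1\Gamma_k+2\Delta_k. \tag{4.3}$$
*Moreover, $e_k=O(\Gamma_k)$ along failed attempts.*

*Proof.* Let $U$ be a ball about $x^*$ on which Lemma 4.1 applies. At a safeguard iteration with $x^k\in U$, (2.5) and concavity of $t^{1-\theta}$ give
$$\|s^k\|\le\frac{\sqrt2\,\bar q_k}{\bar q_k^{1/2}}\le C\,\frac{G_k-G_{k+1}}{G_k^\theta}\le C_1(\Gamma_k-\Gamma_{k+1}). \tag{4.4}$$
At a successful attempt, $\|s^k\|\le\Delta_k=2(\Delta_k-\Delta_{k+1})$.

Put $W_k=C_1\Gamma_k+2\Delta_k$, which decreases to zero. We have shown that $\|s^k\|\le W_k-W_{k+1}$ whenever $x^k\in U$. Choose $k$ with $e_k+W_k$ less than the radius of $U$. By induction all later iterates lie in $U$. The sequence therefore has finite length, its limit is $x^*$, and (4.3) holds.

At a failed attempt with $k$ large, (4.4) and (4.3) at $k+1$ give $e_k\le C_1\Gamma_k+2\Delta_{k+1}$. By (S.5) and (2.5),
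$$\Delta_{k+1}\le\bar q_k^{1/2}\le(G_k/\sigma)^{1/2}=O(\Gamma_k).$$
This proves the last claim. ∎

For both (B1) and (B2), Lemmas 3.1 and 4.2 and the Lipschitz property in A2 now give
$$\beta_k\to0,\qquad\varepsilon_k\to0,\qquad\|B_{ki}-\nabla^2c_i(x^*)\|=O(e_k+\beta_k). \tag{4.5}$$
Indeed, in (B2) we have $k(l)\to\infty$, and the error in column $l$ is $O(e_{k(l)}+\Delta_{k(l)})$.

**Lemma 4.3.** *The vector $v^k$ is eventually equal to a fixed $v$. At all attempts with $k$ large, $I_k\subseteq I_0$ and $g_i(x^k)^Tv\le-1$ for $i\in I_k$.*

*Proof.* The inclusion follows from $x^k\to x^*$ and $\varepsilon_k\to0$. By MFCQ there is $\bar v$ with $g_i(x^k)^T\bar v\le-1$ for $i\in I_0$ and large $k$. Each late update of $v^k$ thus increases $\bar v^Tv^k$ by at least $1$. It increases $\|v^k\|^2$ by at most $2+\|g_i(x^k)\|^2\le C$. After $r$ such updates we would have $r-C\le C\sqrt{r+1}$, so their number is finite. The last assertion says that no further update is triggered. ∎

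We next describe the structure of $x^*$. Let $J$ be the $0$-selection from $(g_i(x^*))_{i\in I_0}$, and put $K=(\{0\}\cup I_0)\setminus J$. For $x$ near $x^*$, let $N(x)$ have columns $g_i(x)$, $i\in J$, and let $\Pi(x)$ be the orthogonal projector onto $\ker N(x)^T$. Write $N_*=N(x^*)$ and $\Pi_*=\Pi(x^*)$.

For each $j\in K$ there is a unique $\lambda^j$ with $g_j(x^*)+N_*\lambda^j=0$. For $j=0$ this uses the fact that $x^*$ is a KKT point. Define
$$L_j=c_j+(\lambda^j)^Tc_J,\qquad H_j=\nabla^2L_j(x^*),$$
$$\Phi(x)=\begin{pmatrix}c_J(x)\\(\Pi(x)g_j(x))_{j\in K}\end{pmatrix},\qquad M=\begin{pmatrix}N_*^T\\(\Pi_*H_j)_{j\in K}\end{pmatrix}.$$
Since $\nabla L_j(x^*)=0$ and $\Pi(x)g_j(x)=\Pi(x)\nabla L_j(x)$, we have
$$\Phi(x)=M(x-x^*)+O(\|x-x^*\|^2). \tag{4.6}$$

Let $R$ be the $0$-selection from the columns of $M$. The matrix $M$ may have a nontrivial kernel, and we assume no error bound for the equation $\Phi(x)=0$.

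Let $\mathcal K$ be the set of attempts $k$ with $e_k\le(C_1+2)\Delta_k$.

**Lemma 4.4.** *For large $k\in\mathcal K$ we have $I_k=I_0$, $J_k=J$, $R_k=R$, $\Phi_k=\Phi(x^k)$ and $\|M_k-M\|=O(e_k+\beta_k)$.*

*Proof.* On $\mathcal K$ we have $e_k+\beta_k=O(\varepsilon_k^2)=o(\varepsilon_k)$. Since $c_i(x^k)=O(e_k)$ for $i\in I_0$, Lemma 4.3 gives $I_k=I_0$.

Now suppose a list of vectors differs from a fixed list by $o(\varepsilon_k)$. Then its $\varepsilon_k$-selection eventually equals the $0$-selection from the fixed list. This follows by induction along the list. Near an independent family, the distance from a vector to the span of the family is a locally Lipschitz function of all the vectors. At each stage that distance is therefore either $o(\varepsilon_k)$ or bounded away from zero.

Applied to the gradients, this gives $J_k=J$ and so $\Phi_k=\Phi(x^k)$. Then $N_k-N_*$, $\Pi_k-\Pi_*$ and $\lambda^{kj}-\lambda^j$ are $O(e_k)$, and (4.5) bounds $M_k-M$. Applied to the columns of $M_k$, it gives $R_k=R$. ∎

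**Lemma 4.5.** *Put $\eta_k=(e_k+\beta_k)e_k$. For large $k\in\mathcal K$ we have $c(y^k)<0$ and*
$$\|y^k-x^k\|\le C(\|\Phi(x^k)\|+e_k^2)\le Ce_k, \tag{4.7}$$
$$\|\Phi(y^k)\|\le C\eta_k,\qquad|f(y^k)-f(x^*)|\le Ce_k\eta_k. \tag{4.8}$$

*Proof.* Write $e=e_k$, $\eta=\eta_k$ and $h=x^k-x^*$. Note that $e^2\le\eta=o(e)$.

The columns of $M$ indexed by $R$ form a basis of its range. By Lemma 4.4 the matrices $(\hat M_k^T\hat M_k)^{-1}$ are bounded, so $\|d^k\|\le C\|\Phi_k\|=O(e)$. There is also a vector $\hat d$ supported in $R$ with $M\hat d=-Mh$ and $\hat d=O(e)$. Since $d^k$ minimizes $\|\Phi_k+M_kd\|$ over vectors supported in $R$, (4.6) gives
$$\|\Phi_k+M_kd^k\|\le\|\Phi_k+M_k\hat d\|=O(\eta).$$
Hence $M(h+d^k)=O(\eta)$. The first block of this relation yields $c_J(x^k+d^k)=O(\eta)$.

It follows that the correction $w=z^k-x^k-d^k$ is $O(\eta)$. Since $N_k^Tw=-c_J(x^k+d^k)$, and $N(x)-N_k=O(e)$ on the segment from $x^k+d^k$ to $z^k$, we obtain
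$$c_J(z^k)=O(e\eta). \tag{4.9}$$

Put $\zeta=z^k-x^*$. Then $\zeta=O(e)$ and $M\zeta=O(\eta)$. Thus $(E-\Pi_*)\zeta=O(\eta)$ and $\Pi_*H_j\zeta=O(\eta)$ for $j\in K$. Therefore
$$\zeta^TH_j\zeta=\zeta^T\Pi_*H_j\zeta+((E-\Pi_*)\zeta)^TH_j\zeta=O(e\eta).$$
Because $\nabla L_j(x^*)=0$, Taylor's formula gives $L_j(z^k)-L_j(x^*)=O(e\eta+e^3)=O(e\eta)$. Together with (4.9), this shows
$$c_j(z^k)-c_j(x^*)=O(e\eta),\qquad j\in\{0\}\cup I_0.$$
The other constraints are negative near $x^*$. So $t_k=O(e\eta)$, and $y^k-z^k=O(e\eta)$ by Lemma 4.3. This and (4.6) prove (4.8).

We also have $\|w\|\le C(\|c_J(x^k)\|+\|d^k\|)\le C\|\Phi_k\|$ and $t_k=O(e^2)$, which proves (4.7).

It remains to check feasibility for $i\in I_0$. By Lemmas 4.3 and 4.4, $g_i^Tv\le-3/4$ on the segment from $z^k$ to $y^k$ when $k$ is large. Hence
$$c_i(y^k)\le c_i(z^k)-\tfrac34t_k\le-\tfrac14t_k.$$
If $t_k>0$, this is negative. If $t_k=0$, then $y^k=z^k=x^k$, which is strictly feasible. ∎

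The next lemma is the key step.

**Lemma 4.6.** *For all large $k$, iteration $k$ is a successful attempt.*

*Proof.* By Lemma 3.1 it suffices to show that only finitely many attempts fail. Suppose the contrary. By (4.1),
$$(e_k\eta_k)^{1-\theta}=o(e_k). \tag{4.10}$$
Indeed, the left side equals $e_k^{3(1-\theta)}$ under (B1), and $(e_k+\beta_k)^{1/2}e_k$ under (B2).

We first prove that
$$\Gamma_k=o(\Delta_k)\quad\text{along attempts.} \tag{4.11}$$
Fix $\tau\in(0,1]$. If attempt $k$ directly follows a safeguard iteration, then $\bar q_{k-1}\le\Delta_k^4$. For large $k$, Lemma 4.1 gives
$$\Gamma_k\le\Gamma_{k-1}\le C\,\bar q_{k-1}^{(1-\theta)/(2\theta)}\le C\Delta_k^{2(1-\theta)/\theta}\le\tau\Delta_k,$$
because $2(1-\theta)/\theta>1$. By our supposition there are infinitely many such attempts.

Every other attempt, apart from the first, directly follows a successful one. So let $k$ be a successful attempt with $k$ large and $\Gamma_k\le\tau\Delta_k$. Then $k\in\mathcal K$ by (4.3). From (4.8) and (4.10),
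$$\Gamma_{k+1}\le C(e_k\eta_k)^{1-\theta}\le\frac{\tau}{2(C_1+2)}\,e_k\le\frac{\tau\Delta_k}{2}=\tau\Delta_{k+1}.$$
Induction, started at a sufficiently late attempt of the first kind, gives $\Gamma_k\le\tau\Delta_k$ at all later attempts. This proves (4.11).

Now let $k\to\infty$ through failed attempts. By Lemma 4.2 and (4.11),
$$e_k=O(\Gamma_k)=o(\Delta_k).$$
So $k\in\mathcal K$ eventually, and Lemma 4.5 gives $c(y^k)<0$ and $\|y^k-x^k\|=o(\Delta_k)$. By (4.10), $(e_k\eta_k)^{1-\theta}=o(\Gamma_k)$, that is, $e_k\eta_k=o(G_k)$. Hence (4.8) yields
$$f(x^k)-f(y^k)\ge G_k/2$$
for large $k$, and (2.2) holds.

If $\mu^k$ is admissible at $x^k$, then (S.5) leaves it unchanged. In that case $q_k=\bar q_k\le G_k/\sigma$ by (2.5), so $q_k^2\le G_k/2$ for large $k$, and (2.3) holds too. The attempt is thus successful, a contradiction. ∎

We can now prove the main result.

**Theorem 4.7.** *Let A1 hold, let Algorithm 2.1 generate an infinite sequence, and let A2 and A3 hold at an accumulation point $x^*$.*

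*(i) If (B1) is used and $\theta<2/3$, then $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2)$.*

*(ii) If (B2) is used and $\theta=1/2$, then $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$.*

*In both cases the whole sequence converges to the KKT point $x^*$. For all large $k$, $I_k=I_0(x^*)$ and (S.5) is not executed.*

*Proof.* By Lemma 4.6, for large $k$ we have $x^{k+1}=y^k$ and $\Delta_{k+1}=\Delta_k/2$. Hence
$$0<\ell_k\le2\Delta_k=O(2^{-k}). \tag{4.12}$$
In particular all large $k$ lie in $\mathcal K$, and Lemmas 4.4 and 4.5 apply. By (4.7), $e_{k+1}\le Ce_k$. Using (4.7) at $k+1$ and (4.8) at $k$, we get
$$\|s^{k+1}\|\le C(\|\Phi(x^{k+1})\|+e_{k+1}^2)\le C\eta_k\le\omega_k\ell_k,$$
where $\omega_k=C(e_k+\beta_k)\to0$. Take $k$ so large that $\omega_j\le1/16$ for all $j\ge k$.

We claim that $\ell_{k+1}\le4\omega_k\ell_k$. Otherwise
$$\ell_{k+2}=\ell_{k+1}-\|s^{k+1}\|>\tfrac34\ell_{k+1}>4\omega_{k+1}\ell_{k+1}.$$
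Repeating the argument gives $\ell_{j+1}>\frac34\ell_j$ for all $j>k$, which contradicts (4.12).

Consequently
$$\ell_k=\|s^k\|+\ell_{k+1}\le e_k+2\ell_{k+1}\le e_k+\tfrac12\ell_k,$$
so $\ell_k\le2e_k$. We conclude that
$$e_{k+1}\le\ell_{k+1}\le8\omega_ke_k\le C(e_k+\beta_k)e_k.$$
Under (B1), $\beta_k=0$. Under (B2), $\beta_k\to0$. ∎

If the columns in (B2) are refreshed cyclically, and only when $k$ is a perfect square, the average number of gradient evaluations per iteration tends to one.

## 5. Examples and Sharpness

Let $x^*$ be a KKT point with multiplier set $\Lambda$, and put $S=\{y\in\mathcal F\mid f(y)\le f(x^*)\}$. Under LICQ, $\Lambda=\{\lambda\}$. The point is then *quasi-regular* [1, 5] if
$$\begin{pmatrix}\nabla^2_{xx}L(x^*,\lambda)&N_{J'}\\N_{J'}^T&0\end{pmatrix}$$
is nonsingular whenever $\{i\mid\lambda_i>0\}\subseteq J'\subseteq I_0(x^*)$. Here $N_{J'}$ has columns $g_i(x^*)$, $i\in J'$.

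**Proposition 5.1.** *Let $x^*$ be a KKT point satisfying MFCQ. Each of the following implies A3 with $\theta=1/2$.*

*(i) LICQ holds at $x^*$, and $x^*$ is quasi-regular.*

*(ii) For some $\gamma>0$, $f(x)\ge f(x^*)+\gamma\|x-x^*\|^2$ for feasible $x$ near $x^*$.*

*(iii) The functions $f$ and $c_i$ are convex and, for some $\gamma>0$, $f(x)\ge f(x^*)+\gamma\,\mathrm{dist}(x,S)^2$ for feasible $x$ near $x^*$.*

*(iv) $\mathrm{dist}(x,S)^2\le C\rho(x,\lambda)$ for all $x\in\mathcal F$ and $\lambda\ge0$ with $(x,\lambda)$ near $\{x^*\}\times\Lambda$.*

*(v) $f$ is quadratic, possibly nonconvex, and $c$ is affine.*

*Proof.* Suppose A3 fails for $\theta=1/2$. Then there are feasible $x^j\to x^*$ and $\lambda^j\ge0$ with
$$G_j:=f(x^j)-f(x^*)>0,\qquad\rho_j:=\rho(x^j,\lambda^j)=o(G_j).$$
These symbols no longer refer to the algorithm. Property (4.2) uses only MFCQ. Applied to the normalization of $(1,\lambda^j)$, it shows that $\{\lambda^j\}$ is bounded. We may assume $\lambda^j\to\lambda\in\Lambda$.

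For $y\in S$ near $x^*$ we have $L(y,\lambda^j)\le f(x^*)$. Hence
$$G_j\le\rho_j+L(x^j,\lambda^j)-L(y,\lambda^j)\le\rho_j+\rho_j^{1/2}\|x^j-y\|+C\|x^j-y\|^2. \tag{5.1}$$
The last term can be omitted in the convex case. In cases (iii) and (iv), take for $y$ a point of $S$ nearest to $x^j$. Then (5.1) gives $G_j=O(\rho_j)$, a contradiction.

In case (v) we follow the reasoning of [25] and use a theorem of Robinson [24]: a piecewise affine map $\Psi$ with nonempty zero set $Z$ satisfies $\mathrm{dist}(w,Z)\le C\|\Psi(w)\|$ whenever $\|\Psi(w)\|$ is small enough. Take $\Psi=(\nabla_xL,\min\{\lambda,-c\})$, for which $\|\Psi(x^j,\lambda^j)\|^2\le\rho_j$. We obtain KKT pairs $(y^j,\nu^j)$ within $C\rho_j^{1/2}$ of $(x^j,\lambda^j)$. These pairs tend to $(x^*,\lambda)$, so $(\nu^j)^Tc(x^*)=\lambda^Tc(y^j)=0$ for large $j$. Therefore
$$f(y^j)-f(x^*)=\tfrac12(\nabla f(y^j)+\nabla f(x^*))^T(y^j-x^*)=-\tfrac12(\nu^j+\lambda)^T(c(y^j)-c(x^*))=0.$$
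Thus $y^j\in S$, and (5.1) again gives $G_j=O(\rho_j)$.

For (i) and (ii), put $e_j=\|x^j-x^*\|$. With $y=x^*$, (5.1) gives $G_j=O(e_j^2)$, so $\rho_j=o(e_j^2)$. We may assume $(x^j-x^*)/e_j\to d$. Let
$$J'=\{i\in I_0(x^*)\mid g_i(x^*)^Td=0\}.$$
For $i\in I\setminus J'$, feasibility implies that $-c_i(x^j)/e_j$ is bounded away from zero for large $j$. Hence $\lambda^j_i=o(e_j)$, and $\lambda$ is supported in $J'$.

Let $P$ be the orthogonal projector onto $\ker N_{J'}^T$. Then $P\nabla f(x^*)=0$, and so $P\nabla_xL(x^*,\lambda^j)=o(e_j)$. Since also $\nabla_xL(x^j,\lambda^j)=o(e_j)$, we obtain
$$P\nabla^2_{xx}L(x^*,\lambda)d=0,\qquad Pd=d\ne0.$$
This contradicts (i). It also gives $d^T\nabla^2_{xx}L(x^*,\lambda)d=0$. Taylor expansion about $x^j$ then yields $L(x^j,\lambda^j)-L(x^*,\lambda^j)=o(e_j^2)$. The first inequality in (5.1) gives $G_j=o(e_j^2)$, which contradicts (ii). ∎

By (i), Theorem 4.7 applies under the assumptions that [1] makes on the problem. Case (ii) is the setting of [12, 13]. When the constraints are convex, the direction $x^0-x^*$ verifies MFCQ at every feasible point $x^*$. Case (v) therefore has the following consequence.

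**Corollary 5.2.** *For every quadratic program of the form (1.1) satisfying A1, Algorithm 2.1 with (B1) either stops at a KKT point or converges Q-quadratically to one.*

**Example 5.3.** This variant of an example of Anitescu [12] combines several degeneracies. Write $\xi=(x_1,x_2)$ and minimize $x_4$ subject to the five constraints
$$\pm(x_1^2-x_2^2)-\tfrac12\|\xi\|^2\le x_4,\qquad\pm2x_1x_2-\tfrac12\|\xi\|^2\le x_4,\qquad x_3^2-x_3\le0.$$
On $\mathcal F$ we have $\|\xi\|^2\le5x_4$. So A1 holds for any strictly feasible $x^0$, and MFCQ holds everywhere.

Put $s=\lambda_1+\dots+\lambda_4$. If $\rho<1/4$, then $s>1/2$, since $\partial L/\partial x_4=1-s$. By homogeneity,
$$sx_4=\tfrac12\xi^T\nabla_\xi L-\sum_{i\le4}\lambda_ic_i\le\tfrac12(5x_4\rho)^{1/2}+\rho,$$
and hence $x_4\le9\rho$. The KKT points thus form the segment $\{(0,0,x_3,0)\mid0\le x_3\le1\}$, and A3 holds on it with $\theta=1/2$. Theorem 4.7 applies.

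No solution is isolated, LICQ fails at each of them, and strict complementarity fails at the endpoints. For every multiplier, the $\xi$-block of $\nabla^2_{xx}L$ has trace $-2$. So every Lagrangian has negative curvature along some critical direction.

Finally, we show that the restriction $\theta<2/3$ cannot be removed by changing the algorithm. The proof is a resisting oracle argument in the sense of [26].

**Theorem 5.4.** *Consider any deterministic method that chooses points $y^1,y^2,\dots\in R$ and receives $f,f',f''$ at each of them. There is a function $f$ with locally Lipschitz second derivative and a unique minimizer $x^*$ such that the problem $\min\{f(x)\mid x^2-4\le0\}$ satisfies A2 and A3 at $x^*$ with $\theta=2/3$, and*
$$|y^k-x^*|\ge\tfrac12\,16^{-k}\qquad\text{for all }k\ge1.$$

*Proof.* Choose a smooth $\chi:R\to[0,1]$ with $\chi=1$ on $[-\frac12,\frac12]$, $\chi=0$ outside $(-1,1)$, and $|\chi'|\le4$. Put
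$$r_k=16^{-k},\qquad z_0=0,\qquad z_{k+1}=z_k\pm r_k/8,\qquad U_k=[z_k-r_k,z_k+r_k],$$
with signs to be chosen. Define
$$\varphi(x)=x-\sum_{k\ge0}(z_{k+1}-z_k)\,\chi\Big(\frac{x-z_k}{r_k}\Big),\qquad f=|\varphi|^3.$$

The two possible intervals $U_{k+1}$ are disjoint, and both lie within $3r_k/16$ of $z_k$. Choose the sign so that $y^{k+1}\notin U_{k+1}$. Outside $U_{k+1}$, $f$ does not depend on later signs. The answer at $y^{k+1}$, and hence the point $y^{k+2}$, is therefore determined, so the construction is consistent.

The limit $x^*=\lim z_k$ satisfies $|x^*-z_k|\le2r_k/15$. This gives the stated lower bound, and also $\varphi(x^*)=0$.

At $x\ne x^*$, at most one term of the sum has a nonzero derivative of positive order. If it is the $k$th term, then $|x-x^*|$ is comparable to $r_k$. Hence
$$\tfrac12\le\varphi'(x)\le\tfrac32,\qquad|\varphi^{(j)}(x)|\le C|x-x^*|^{1-j}\quad(j=2,3).$$
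As $\varphi$ is continuous, $|\varphi(x)|$ is comparable to $|x-x^*|$. It follows that $f'$ and $f''$ tend to zero at $x^*$, and that $f'''$ is bounded on $R\setminus\{x^*\}$. So $f$ is $C^2$ with Lipschitz second derivative, and $|f'|\ge\frac32f^{2/3}$.

The constraint is inactive at $x^*$. Near $x^*$ we have $|x|\le1$ and $|f'|\le1$. Treating the cases $\lambda\ge|f'|/4$ and $\lambda<|f'|/4$ separately gives
$$\rho(x,\lambda)=(f'+2\lambda x)^2+\lambda(4-x^2)\ge\tfrac14f'^2\ge\tfrac9{16}f^{4/3}.$$
This is A3 with $\theta=2/3$. ∎

Thus a method that evaluates a bounded number of points per iteration, including its iterate, cannot converge R-superlinearly on this problem.

## 6. Conclusions

For a feasible descent QP-free method, the linear independence and quasi-regularity assumptions of [1] can be replaced by MFCQ and a Łojasiewicz inequality at a single accumulation point. The limit may then belong to a continuum of KKT points. Given a compact level set and Lipschitz Hessians, convergence is Q-quadratic with second derivatives when $\theta<2/3$, and Q-superlinear with first derivatives when $\theta=1/2$. The bound $2/3$ is sharp for this class of problems.

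These results concern Algorithm 2.1, not the algorithm of [1], and they do not cover BFGS matrices. The safeguard is used only finitely often under our assumptions, but its inner loop has no a priori uniform bound, and we do not estimate when the fast phase begins. We report no numerical experiments. These points, and the treatment of equality constraints, are left for further work.
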